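# Smoothed Complexity of Unrelaxed Nonconvex Bilevel Optimization: Polynomially Many Global Lower-Level Solves in Fixed Upper-Level Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel optimization with $n$ upper-level and $m$ lower-level variables, requiring exact global optimality at the lower level. The domains are compact and the upper-level objective is Lipschitz. The lower-level objective is continuous, and Lipschitz in the upper-level variable. No convexity, growth condition or constraint qualification is assumed. In the worst case, no finite number of lower-level solves approximates the optimal value.

We perturb the lower level by a random linear term and a random ridge term of size $\sigma$, drawn independently of the data. For the normalized, perturbed problem, we prove that with probability $1-p$ the $\delta$-relaxed feasible set is within Hausdorff distance $\varepsilon$ of the exact one, for
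$$\delta=\frac p{300}\Big(\frac{\sigma\varepsilon^2}{400m^2}\Big)^{n+1}.$$
Moreover, $(3/\delta)^n$ global lower-level solves give an exactly feasible, globally $\varepsilon$-optimal point for all upper-level objectives at once. For fixed $n$, this count is polynomial in $m$, $1/\sigma$, $1/\varepsilon$ and $1/p$.

The quadratic exponent is necessary, even for smooth data. For fixed $n\ge10$, approximating the feasible set can take $\varepsilon^{-\Omega(n^2)}$ queries. Approximating the optimal value of one objective fixed in advance can take $2^{\Omega(n^2/\log n)}$ queries when $m$, $1/\sigma$ and $1/\varepsilon$ are polynomial in $n$.

## 1 Introduction

In hyperparameter tuning, data-source weighting and pricing, a few decisions often control a large optimization problem. Such models take the form
$$
\min_{x\in X,\ y\in Y} f(x,y)\qquad\text{s.t.}\qquad y\in\operatorname*{arg\,min}_{z\in Y}g(x,z),\tag{1}
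$$
where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact. We allow the lower-level (LL) problem to be nonconvex, nonsmooth or discrete. The upper-level (UL) objective may be nonconvex in both variables.

Without LL regularity, algorithms usually solve a relaxation of (1), in which an optimality gap is allowed to be as large as some $\delta>0$. The gap is defined through the value function [15, 16] or the Moreau envelope [10].

Alcantara, Inoue and Takeda [1] compute an $\varepsilon$-KKT point of the Moreau-gap relaxation in $\widetilde O(\varepsilon^{-3})$ first-order steps, for fixed $\delta$ and under a constraint qualification. They also explain what separates this guarantee from (1). The relaxed feasible sets converge in Hausdorff distance as $\delta\downarrow0$, but the argument is by compactness and gives no rate. Their complexity bound is not uniform in $\delta$. For their proximal parameter, the limit consists of LL stationary points, which need not be minimizers.

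A global LL solver does not close this gap. A response can be favorable to the upper level and almost optimal for the lower level, yet far from every exact response. Deciding whether it ever becomes exact can take arbitrarily many solves (Proposition 8). This leads to the following question:

> *After a small random perturbation of the lower level, how small must the relaxation be, and how many lower-level solves does the unrelaxed problem require?*

### 1.1 Our approach and contributions

We use smoothed analysis [20]. An adversary chooses the data, and then $\frac t2\|y\|^2-\langle b,y\rangle$ is added to $g$, with $(b,t)$ small and random. All positive results concern the perturbed problem under Assumption 1. They count global LL solves, whose individual cost depends on the application.

- **An explicit rate for the relaxation.** With high probability, every $\delta$-feasible point is $\varepsilon$-close to an exactly feasible point that is stable under small changes of $x$ (Theorem 4). The required accuracy is only $O(n\log(2m/(\sigma\varepsilon))+\log(1/p))$ bits. This gives a Hölder error bound whose exponent does not depend on $m$ (Corollary 5).

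- **Global optimality with polynomial dependence on the LL dimension.** For fixed $n$, polynomially many nonadaptive LL solves approximate the whole exact feasible set. They therefore solve the perturbed problem to accuracy $\varepsilon$ for every Lipschitz $f$ (Theorem 6).

- **Lower bounds with a quadratic exponent.** For fixed $n\ge10$, the complexity of approximating the feasible set is $\varepsilon^{-\Theta(n^2)}$, already for $m=1$ and a suitable fixed $\sigma$. For one objective, with the other parameters polynomial in $n$, it is $2^{\widetilde\Theta(n^2)}$ (Theorem 7). Neither random term can be dropped (Proposition 8).

The upper bound rests on one observation. Moving $(b,t)$ in the direction $(c,1)$ adds a proximal term centered at $c$, so it can only pull LL minimizers toward $c$. Integrating over $c$ once bounds how many separated responses exist. Integrating again shows that, most likely, none of them is about to appear or disappear.

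### 1.2 Related works

**Table 1.** Guarantees for nonconvex lower levels. The oracles and targets differ, so the last column does not compare running times.

| Work | LL assumption | Oracle | Guarantee | Complexity |
|---|---|---|---|---|
| IVSP [1] | weakly convex, qualification condition | first order | KKT, fixed-$\delta$ relaxation | $\widetilde O(\varepsilon^{-3})$ |
| Mitsos et al. [16] | nonconvex | global solves | global, fixed-$\delta$ relaxation | finite termination |
| [12, 13] | generic smooth, $n=1$ | none | local structure, optimality conditions | none |
| **This paper** | Lipschitz in $x$, randomly perturbed | global LL solves | global, unrelaxed | $(2m/(\sigma\varepsilon))^{O(n^2)}p^{-n}$ |

Worst-case bilevel optimization is hard in several senses [5, 7]. Beck et al. [3] show that a doubly exponentially small violation of LL constraints can change the solution drastically. Global convergence of gradient methods is known under Polyak–Łojasiewicz-type conditions [24]. A classical regularization adds a multiple of $f$ to $g$ [9]. It ties the LL preferences to one UL objective, whereas our perturbation does not depend on $f$.

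Genericity results are the closest in spirit. They cover smooth problems with $n=1$ [12, 13], semialgebraic data [6, 8], and LL regularity at almost every $x$ after a random perturbation [11]. These results are qualitative. Regularity at almost every $x$ is also insufficient here, because the upper level may prefer an exceptional $x$. Our estimate is quantitative and holds at all $x$ simultaneously.

Stabilizing a minimizer by a random linear term is the idea behind isolation lemmas [17, 4], smoothed bounds on Pareto sets [19] and perturbed-leader methods [22]. Lemma 3 is a continuous estimate of this kind. Dispersion [2] justifies discretizing a parameter when performance is averaged over many instances, while we treat a single instance. Our use of monotonicity in a parameter follows the idea of Struwe [21]. The lower bounds adapt constructions of Whitney [23] and Lasry–Lions [14], and one is inspired by Nikodym's set [18].

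## 2 Proposed method

### 2.1 Perturbation model and gap relaxations

All norms are Euclidean. For $a=(b,t)\in\mathbb R^m\times\mathbb R$, let
$$
g_a(x,y):=g(x,y)+\tfrac t2\|y\|^2-\langle b,y\rangle,\qquad H_a(x,y):=g_a(x,y)-\min_{z\in Y}g_a(x,z).
$$
A *$\sigma$-perturbation*, for $\sigma\in(0,1]$, is a point $a$ drawn uniformly from
$$\Omega:=\{b:\|b\|\le\sigma\}\times[0,\sigma].$$
For $\alpha\ge0$, define
$$
S_\alpha(x,a):=\{y\in Y:H_a(x,y)\le\alpha\},\qquad \mathcal F_\alpha(a):=\{(x,y)\in X\times Y:H_a(x,y)\le\alpha\}.
$$
The perturbed bilevel problem has feasible set $\mathcal F_0(a)$ and optimal value $V(a):=\min_{\mathcal F_0(a)}f$. Its Moreau gap [10, 1] with parameter $\rho>0$ is
$$
H_a^\rho(x,y):=g_a(x,y)-\min_{z\in Y}\Big\{g_a(x,z)+\tfrac1{2\rho}\|z-y\|^2\Big\}.
$$

### 2.2 Net search

Given $\varepsilon,p\in(0,1]$, set
$$
\delta:=\frac p{300}\left(\frac{\sigma\varepsilon^2}{400m^2}\right)^{n+1}.\tag{2}
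$$
An *$r$-net* of $X$ is a finite subset of $X$ that has a point within distance $r$ of every point of $X$. If $X$ lies in the unit ball and $r\le1$, the usual volume bound gives an $r$-net with at most $(3/r)^n$ points.

> **Algorithm 1 (Net search).**
> 1. Choose a $\delta$-net $\mathcal N$ of $X$ with at most $(3/\delta)^n$ points.
> 2. For each $x\in\mathcal N$, compute any $y_x\in S_\delta(x,a)$.
> 3. Return $P:=\{(x,y_x):x\in\mathcal N\}$ and a minimizer $\widehat w$ of $f$ over $P$.

This is ordinary grid search. The difficulty is to prove that it misses nothing, although the response map may jump and the LL solver may break ties adversarially.

## 3 Theoretical guarantees

### 3.1 Assumptions and accuracy measures

**Assumption 1.** *The sets $X$ and $Y$ are nonempty compact subsets of the unit balls of $\mathbb R^n$ and $\mathbb R^m$. The function $g$ is continuous, $g(\cdot,y)$ is $1$-Lipschitz for every $y\in Y$, and $f$ is $1$-Lipschitz.*

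The unit constants are a normalization. The assumption gives
$$
S_\alpha(x',a)\subset S_{\alpha+2\|x-x'\|}(x,a).\tag{3}
$$

We consider two tasks. An *$\varepsilon$-cover* is a nonempty finite set $P$ with Hausdorff distance $d_{\rm H}(P,\mathcal F_0(a))\le\varepsilon$. An *$\varepsilon$-value* is a number within $\varepsilon$ of $V(a)$.

Every exact perturbed response is $5\sigma/2$-optimal for the original lower level. However, $V(a)$ need not be close to $V(0)$. By Proposition 8, no method approximates $V(0)$ with a uniform query bound.

### 3.2 Basic stability properties

Write $e_c:=(c,1)$ for $c\in\mathbb R^m$, and let $\omega(r)$ be the volume of a ball of radius $r$ in $\mathbb R^m$. Assumption 1 is in force throughout this section. The proofs are in Appendix A.

**Lemma 2 (Proximal attraction).** *Let $s>0$. If $y\in S_\alpha(x,a)$ and $y'\in S_{\alpha'}(x,a+se_c)$, then*
$$
\|y'-c\|^2\le\|y-c\|^2+2(\alpha+\alpha')/s .
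$$

**Lemma 3 (Tube volume).** *Fix $x\in X$, $t\in\mathbb R$, $R\in(0,1]$, $\alpha\ge0$ and $\beta,s>0$. Then*
$$
\int_{\|b\|\le\beta}\operatorname{vol}\big\{c:\operatorname{dist}(c,S_\alpha(x,(b,t)))\le R\big\}\,db\ \le\ \omega(\beta+2s)\,\omega\big(\sqrt{R^2+2\alpha/s}\big).
$$

Take $s$ of order $\beta/m$ and $\alpha$ of order $sR^2/m$. The $R$-neighborhood of all $\alpha$-minimizers then has, on average, the volume of a constant number of balls of radius $R$. This is why no factor exponential in $m$ appears below.

**Theorem 4 (Smoothed stability of the feasible set).** *Suppose Assumption 1 holds, let $a$ be a $\sigma$-perturbation, and let $\delta$ be given by (2). There is an event of probability at least $1-p$, not depending on $f$, on which the following holds. For every $w\in\mathcal F_\delta(a)$ there is $x'\in X$ such that*
$$
\|(x'',y'')-w\|\le\varepsilon\quad\text{for all }x''\in X\text{ with }\|x''-x'\|\le\delta\text{ and all }y''\in S_\delta(x'',a).\tag{4}
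$$

**Corollary 5 (Relaxations and error bound).** *On the event of Theorem 4:*

1. *$d_{\rm H}(\mathcal F_\delta(a),\mathcal F_0(a))\le\varepsilon$.*
2. *The same bound holds for the set $\{H^\rho_a\le\delta'\}$ whenever $0\le\delta'\le\delta/2$ and $\rho\ge4/\delta$.*
3. *The relaxed pessimistic and optimistic values satisfy*
$$\inf_{x\in X}\max_{y\in S_\delta(x,a)}f(x,y)\le\min_{\mathcal F_\delta(a)}f+\varepsilon .$$

*Furthermore, on an event of probability at least $1-p$, every $w\in X\times Y$ satisfies*
$$
H_a(w)\ge\frac p{300}\Big(\frac{\sigma}{400m^2}\Big)^{n+1}\Big(\frac{\operatorname{dist}(w,\mathcal F_0(a))}4\Big)^{2n+3}.\tag{5}
$$

Part 2 requires a large proximal parameter. For nonconvex $g$, it does not cover the small parameters of [1], for which the Moreau gap detects only stationarity.

### 3.3 Complexity guarantees

**Theorem 6 (Global complexity).** *Suppose Assumption 1 holds and $a$ is a $\sigma$-perturbation. Algorithm 1 makes at most*
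$$
\Big(\frac{900}p\Big)^n\Big(\frac{400m^2}{\sigma\varepsilon^2}\Big)^{n(n+1)}
$$
*global LL solves of accuracy $\delta$. With probability at least $1-p$, the set $P$ is an $\varepsilon$-cover and, simultaneously for all $1$-Lipschitz $f$,*
$$
|f(\widehat w)-V(a)|\le\varepsilon,\qquad\operatorname{dist}(\widehat w,\mathcal F_0(a))\le\varepsilon .
$$
*If the LL solves are exact, then $\widehat w\in\mathcal F_0(a)$.*

Suppose that $n$ is fixed, $X$ is a box and $f$ can be evaluated efficiently. The running time is then polynomial whenever the perturbed lower level can be solved to additive accuracy $\delta$ in time polynomial in $m$ and $1/\delta$. Examples are indefinite quadratics over a ball, submodular minimization over scaled binary vectors, and separable Lipschitz objectives over a box. The last class contains the synthetic nonconvex problem of [1].

## 4 Lower bounds

Call an instance *smooth* if it satisfies Assumption 1, $X$ is a cube, $Y$ is the unit ball, $\nabla f$ and $\nabla g$ are $1$-Lipschitz, and $g$ is quadratic in $y$. Such instances meet the standing smoothness assumption of [1].

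The algorithm may be randomized and adaptive, and it knows $f$ and $a$. A *query* at $x$ reveals the functions $g(x,\cdot)$ and $\nabla_xg(x,\cdot)$ on all of $Y$. One query therefore simulates an exact LL solve. The instance, including $f$, is fixed before $a$ is drawn. We require success with probability at least $2/3$ on each instance.

**Theorem 7 (The quadratic exponent is necessary).**

*(i) For each $n\ge10$ there are $\sigma_n,c_n>0$ with the following property. For $m=1$ and all sufficiently small $\varepsilon$, finding an $\varepsilon$-cover of $\sigma_n$-perturbed smooth instances requires at least $c_n\varepsilon^{-(n^2-1)/16}$ queries.*

*(ii) There are absolute constants $c,C>0$ with the following property. For each sufficiently large $n$ there are $m\le n$ and $\sigma,\varepsilon\ge n^{-C}$ such that finding an $\varepsilon$-value of $\sigma$-perturbed smooth instances requires at least $2^{cn^2/\log n}$ queries. On one such instance, with probability at least $0.9$,*
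$$\min_{\mathcal F_\alpha(a)}f<V(a)-2\varepsilon\qquad\text{for all }\alpha\ge2^{-cn/\log n}.$$

In the setting of (i), Theorem 6 gives $O_n(\varepsilon^{-2n(n+1)})$ queries. In the setting of (ii), it gives $2^{O(n^2\log n)}$ queries. The number of bits needed in the relaxation level is then between $\Omega(n/\log n)$ and $O(n\log n)$.

**Proposition 8 (Both random terms are needed).** *There are absolute constants $\sigma,\varepsilon>0$ with the following property. If $b$, or $t$, or both are set to zero in the $\sigma$-perturbation, then no finite query bound suffices to find an $\varepsilon$-value for all smooth instances with $n=2$ and $m=1$.*

The proofs are in Appendix B.

## 5 Conclusion

For Lipschitz data on compact sets and fixed UL dimension, a small random tilt and ridge reduce unrelaxed global bilevel optimization to polynomially many global LL solves. The exponent is quadratic in the UL dimension, and this is necessary in the two senses of Theorem 7. We have not determined the best exponent of $\varepsilon$ for a single objective and fixed $n$. We also do not know whether analytic data allow a smaller exponent.

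## Appendix A. Proofs of the theoretical guarantees

### A.1 Lemmas 2 and 3: Proximal attraction and tube volume

*Proof of Lemma 2.* Put $h:=g_a(x,\cdot)$. Up to an additive constant, $g_{a+se_c}(x,\cdot)$ equals $h+\frac s2\|\cdot-c\|^2$. Hence
$$
h(y')+\tfrac s2\|y'-c\|^2\le h(y)+\tfrac s2\|y-c\|^2+\alpha',\qquad h(y)\le h(y')+\alpha .
$$
Adding the two inequalities proves the claim. ∎

*Proof of Lemma 3.* The integral is the $2m$-dimensional volume of the compact set
$$
T:=\{(b,c):\|b\|\le\beta,\ \operatorname{dist}(c,S_\alpha(x,(b,t)))\le R\}.
$$
Apply the volume-preserving shear $(b,c)\mapsto(u,c)$, where $u=b+sc$. On $T$ we have $\|c\|\le2$, so $\|u\|\le\beta+2s$.

Fix $u$ and choose any $y_u\in S_0(x,(u,t+s))$. If $(u-sc,c)\in T$, then Lemma 2, applied at $a=(u-sc,t)$, gives
$$\|y_u-c\|^2\le R^2+2\alpha/s .$$
Thus every $u$-section of the sheared set lies in one ball of radius $\sqrt{R^2+2\alpha/s}$. Fubini's theorem completes the proof. ∎

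### A.2 Theorem 4: Smoothed stability

Set
$$
R:=\frac\varepsilon4,\qquad\gamma:=\frac{\sigma R^2}{8m^2},\qquad\lambda:=\frac{4m\delta}{R^2}.
$$
By (2), $\delta\le\gamma$, and hence $\lambda\le\sigma/(2m)$. Using a $\gamma$-net, cover $X$ by at most $(3/\gamma)^n$ cells of the form
$$A=\{x\in X:\|x-x_A\|\le\gamma\},\qquad x_A\in X.$$

Fix a cell $A$. Let $\Psi(a,c)=1$ if there are $x\in A$ and $y\in S_0(x,a)$ with $\|y-c\|\le R$, and let $\Psi(a,c)=0$ otherwise. This is the indicator of a closed set, and it vanishes for $\|c\|>2$. By Lemma 2 with $\alpha=\alpha'=0$, the function $s\mapsto\Psi(a+se_c,c)$ is nondecreasing. Therefore
$$
Z_A(a):=\int_{\mathbb R^m}\big[\Psi(a+\lambda e_c,c)-\Psi(a-\lambda e_c,c)\big]\,dc
$$
has a nonnegative integrand.

**Step 1: if $Z_A(a)<\omega(R)/2$, then (4) holds for every $w=(x,y)\in\mathcal F_\delta(a)$ with $x\in A$.**

Let $B$ be the closed ball with center $y$ and radius $R\sqrt{1-1/(2m)}$. Bernoulli's inequality gives $\operatorname{vol}B\ge\omega(R)/2$. For $c\in B$ and $y'\in S_0(x,a+\lambda e_c)$, Lemma 2 gives
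$$
\|y'-c\|^2\le R^2\Big(1-\frac1{2m}\Big)+\frac{2\delta}\lambda=R^2 .
$$
So $\Psi(a+\lambda e_c,c)=1$ for all $c\in B$. Since $Z_A(a)<\operatorname{vol}B$, some $c\in B$ also has $\Psi(a-\lambda e_c,c)=1$. For this $c$, choose $x'\in A$ and $y_0\in S_0(x',a-\lambda e_c)$ with $\|y_0-c\|\le R$.

Now let $\|x''-x'\|\le\delta$ and $y''\in S_\delta(x'',a)$. By (3), $y''\in S_{3\delta}(x',a)$. Lemma 2, applied to $y_0$ and $y''$, gives
$$
\|y''-c\|^2\le R^2+6\delta/\lambda\le4R^2 .
$$
Hence $\|y''-y\|\le3R$. Also $\|x''-x\|\le2\gamma+\delta\le3\gamma\le R$. The distance from $(x'',y'')$ to $w$ is therefore at most $4R=\varepsilon$.

**Step 2: the mean of $Z_A$ is small.**

Define the cutoff
$$
\chi(b,t):=\Big[1-\frac m\sigma\max\{0,\ \|b\|-\sigma,\ -t,\ t-\sigma\}\Big]_+ ,
$$
which equals one on $\Omega$. Using $Z_A\ge0$ and then translating $a$ for each fixed $c$, we obtain
$$
\int_\Omega Z_A\,da\le\int\chi Z_A\,da=\iint\big[\chi(a-\lambda e_c)-\chi(a+\lambda e_c)\big]\Psi(a,c)\,da\,dc.\tag{6}
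$$
For $\|c\|\le2$, the bracket has absolute value at most $4m\lambda/\sigma$. Since $\lambda\le\sigma/(2m)$, it vanishes unless
$$\|b\|\le\sigma(1+2/m)\qquad\text{and}\qquad t\in[-2\sigma,3\sigma].$$

By (3), $\Psi(a,c)=1$ implies $\operatorname{dist}(c,S_{2\gamma}(x_A,a))\le R$. Apply Lemma 3 with $\alpha=2\gamma$, $s=\sigma/(2m)$ and $\beta=\sigma(1+2/m)$, so that $2\alpha/s=R^2/m$. For every $t$, this gives
$$
\int_{\|b\|\le\beta}\int\Psi((b,t),c)\,dc\,db\le\Big(1+\frac3m\Big)^m\Big(1+\frac1m\Big)^{m/2}\omega(\sigma)\omega(R)\le e^{7/2}\omega(\sigma)\omega(R).
$$
Insert this in (6), integrate over $t\in[-2\sigma,3\sigma]$, and divide by $\operatorname{vol}\Omega=\sigma\omega(\sigma)$. Since $m\lambda/\sigma=\delta/(2\gamma)$, the result is
$$
\mathbb E Z_A\le20e^{7/2}\,\frac{m\lambda}\sigma\,\omega(R)=10e^{7/2}\,\frac\delta\gamma\,\omega(R).
$$

**Step 3: a union bound.**

Markov's inequality gives $\Pr[Z_A\ge\omega(R)/2]\le700\,\delta/\gamma$. The probability that this happens for some cell is at most
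$$
\frac{700\,\delta}{\gamma}\Big(\frac3\gamma\Big)^n\le300\,\delta\Big(\frac{384m^2}{\sigma\varepsilon^2}\Big)^{n+1}\le p .
$$
On the complementary event, Step 1 applies to every cell. ∎

### A.3 Corollary 5 and Theorem 6: Consequences

*Proof of Corollary 5.* We have $\mathcal F_0(a)\subset\mathcal F_\delta(a)$. Taking $x''=x'$ and $y''\in S_0(x',a)$ in (4) proves part 1.

Since $\operatorname{diam}Y\le2$, we have $H_a^\rho\le H_a\le H_a^\rho+2/\rho$. The set in part 2 therefore lies between $\mathcal F_0(a)$ and $\mathcal F_\delta(a)$.

For part 3, apply (4) with $x''=x'$ to a minimizer $w$ of $f$ over $\mathcal F_\delta(a)$.

To prove (5), apply part 1 for each $k\ge1$ with accuracy $2^{-k}$ and failure probability $p2^{-k}$. All these events hold together with probability at least $1-p$. The corresponding levels in (2) are
$$\delta_k=\frac p{300}\Big(\frac\sigma{400m^2}\Big)^{n+1}2^{-k(2n+3)}.$$
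Let $d:=\operatorname{dist}(w,\mathcal F_0(a))$, which is at most $2$. If $d>0$, choose $k\ge1$ with $d/4\le2^{-k}<d$. Then $w\notin\mathcal F_{\delta_k}(a)$, so $H_a(w)>\delta_k$. This implies (5). ∎

*Proof of Theorem 6.* The stated count equals $(3/\delta)^n$. Work on the event of Theorem 4.

Since $P\subset\mathcal F_\delta(a)$, every point of $P$ is within $\varepsilon$ of $\mathcal F_0(a)$. Conversely, let $w\in\mathcal F_0(a)$ and take $x'$ as in (4). Some $x''\in\mathcal N$ is within $\delta$ of $x'$, so $\|(x'',y_{x''})-w\|\le\varepsilon$. Thus $P$ is an $\varepsilon$-cover.

The minima of a $1$-Lipschitz function over two compact sets differ by at most their Hausdorff distance. This gives the value bound. Exact solves give $P\subset\mathcal F_0(a)$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Preliminaries

**Normalization.** We build instances with $X=[0,1]^n$ and $\sigma=1$. Let $L\ge1$ bound the Lipschitz constants of $f,g,\nabla f,\nabla g$ over the family of instances. Replacing $x$ by $x/\sqrt n$ and dividing $f,g,a$ by $Ln$ gives smooth instances with $\sigma=1/(Ln)$. Values and gaps are divided by $Ln$, and distances shrink by a factor of at most $\sqrt n$.

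**Hidden bumps.** Let $u\in[0,1]^{d'}$ be a block of UL variables, and let $0<\eta\le1/9$. The cube $[0,1]^{d'}$ contains
$$M:=\big\lfloor1/(3\sqrt\eta)\big\rfloor^{d'}$$
disjoint closed balls of radius $\sqrt\eta$. Call their centers $u_1,\dots,u_M$, and set
$$
\vartheta_0:=0,\qquad\vartheta_l(u):=\eta\,\big[1-\|u-u_l\|^2/\eta\big]_+^2\quad(1\le l\le M).
$$
Then $0\le\vartheta_l\le\eta$, and $\vartheta_l(u_l)=\eta$ for $l\ge1$. The functions $\vartheta_l$ and their gradients are Lipschitz with absolute constants. In each family below, instance $l$ depends on $l$ only through $\vartheta_l$.

**Lemma 9.** *Suppose that, for $a$ in a set of probability at least $0.9$, no output is correct both for instance $0$ and for an instance $l\ge1$. Then every algorithm with success probability $2/3$ needs at least $M/5$ queries.*

*Proof.* Run an algorithm with $T$ queries on instance $0$. Some ball $l$ is queried with probability at most $T/M$. If it is not queried, the run on instance $l$ with the same randomness is identical. The algorithm therefore fails on instance $l$ with probability at least $2/3-0.1-T/M$. This must be at most $1/3$, so $T\ge M/5$. ∎

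The next two lemmas are versions of constructions in [23] and [14]. Fix a smooth $4$-periodic function $\phi:\mathbb R\to[0,1]$ with $\phi=0$ on $[0,1]$ and $\phi=1$ on $[2,3]$. For $d\ge5$ and $1\le J\le\infty$, define
$$
W_{d,J}(z):=\sum_{j=1}^J\sum_{i=1}^d2^{-d(j-1)-i}\,\phi(4^jz_i),\qquad z\in\mathbb R^d .
$$

**Lemma 10.** *The function $W_{d,J}$ is $C^2$ with values in $[0,1]$. Its gradient and Hessian are bounded by an absolute constant. If $J<\infty$, then for each integer $0\le k<2^{dJ}$ it equals $k2^{-dJ}$ on a cube of side $4^{-J}$ in $[0,1]^d$. If $J=\infty$, it takes every value in $[0,1]$ at a critical point in $[0,1]^d$.*

*Proof.* The derivative bounds follow from $\sum_j16^j2^{-d(j-1)}\le32$ and $\sum_i2^{-i}\le1$.

Given bits $\beta_{ij}\in\{0,1\}$, take
$$z_i\in\sum_{j\le J}2\beta_{ij}4^{-j}+[0,4^{-J}],$$
with the convention $4^{-\infty}=0$. Then $z_i\in[0,1]$. For each $j\le J$, the number $4^jz_i$ lies in $2\beta_{ij}+[0,1]$ modulo $4$. Hence $\phi(4^jz_i)=\beta_{ij}$ and $\phi'(4^jz_i)=0$. The binary digits of $W_{d,J}(z)$ can thus be prescribed freely. ∎

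**Lemma 11.** *For every nonempty compact set $K$ in a Euclidean space, there is a function $D$ with $4$-Lipschitz gradient such that*
$$\operatorname{dist}(\cdot,K)^2\le D\le2\operatorname{dist}(\cdot,K)^2 .$$

*Proof.* Let $D(\xi):=\sup_z\{\operatorname{dist}(z,K)^2-2\|z-\xi\|^2\}$. Taking $z=\xi$ gives the lower bound. The triangle inequality and $(d+r)^2-2r^2\le2d^2$ give the upper bound.

The function $D+2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Moreover,
$$
D(\xi)-2\|\xi\|^2=\sup_z\big\{\operatorname{dist}(z,K)^2-\|z\|^2-\|z-2\xi\|^2\big\}.
$$
The expression in braces is jointly concave in $(z,\xi)$, so $D-2\|\cdot\|^2$ is concave. These two properties imply that $D$ has a $4$-Lipschitz gradient. ∎

### B.2 Theorem 7(i): Approximating the feasible set

Let $d=\lfloor n/2\rfloor$ and $d'=n-d$. Let $J$ be the largest integer with $\ell:=4^{-J}>4\sqrt n\,\varepsilon$. For small $\varepsilon$ we have $J\ge1$. Put $\eta:=2^{-dJ}$. With $x=(z,u)\in[0,1]^d\times[0,1]^{d'}$ and $Y=[-1,1]$, instance $l$ has $f=0$ and
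$$
g(x,y)=-y^2+\psi_l(x)\,y,\qquad\psi_l(x):=2W_{d,J}(z)-1-2\vartheta_l(u).
$$
The constant $L$ is absolute, so the normalized perturbation size depends only on $n$.

The perturbed LL objective is strictly concave in $y$. Its minimizers lie in $\{-1,1\}$, and $y=1$ is a minimizer exactly when $\psi_l(x)\le b$.

With probability $1-\eta\ge0.9$ we have $b<1-2\eta$. In that case some integer $0\le k<1/\eta$ satisfies
$$b<2k\eta-1\le b+2\eta .$$
Let $Q$ be the cube from Lemma 10 on which $W_{d,J}=k\eta$, and let $z_Q$ be its center. In instance $0$, no feasible point has both $z\in Q$ and $y=1$. In instance $l\ge1$, the point $(z_Q,u_l,1)$ is feasible.

After normalization, these two feasible sets are at Hausdorff distance at least $\ell/(2\sqrt n)>2\varepsilon$. They have no common $\varepsilon$-cover, so Lemma 9 applies. Finally, $\sqrt\eta=\ell^{d/4}$ and $\ell\le16\sqrt n\,\varepsilon$. Hence $M/5\ge c_n\varepsilon^{-dd'/4}$ for some $c_n>0$, and $dd'\ge(n^2-1)/4$. ∎

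### B.3 Theorem 7(ii): Approximating one optimal value

We construct a family of rays such that one starts at every possible tilt $b$, yet shortly after starting they all lie in a set of small probability. A favorable response will exist only when $b$ lies close to such a ray.

**Parameters.** For $J\ge1$, put $k:=\lceil10\ln(30J)\rceil$ and $m:=Jk$. Take the largest $J$ with $10m+1\le n/2$. Then $J=\Theta(n/\log n)$ and $d':=n-10m-1\ge n/2$. Split $\{1,\dots,m\}$ into blocks $I_1,\dots,I_J$ of size $k$, and set
$$
\eta:=2^{-J},\qquad\kappa:=m^{-2},\qquad r:=\kappa/24,\qquad h_j:=5\kappa2^{-j}.
$$

**Step 1: the rays.** Let $\Gamma$ be the compact set of pairs $(q,v)\in[-1,1]^m\times[0,\kappa]^m$ such that
$$
\operatorname{dist}(q_i+sv_i,\,h_j\mathbb Z)\ge h_j/10\qquad\text{for all }j\le J,\ i\in I_j,\ s\in[2^{-j},2^{1-j}].\tag{7}
$$
Every $q\in[-1,1]^m$ occurs in such a pair. Indeed, let $i\in I_j$. If $\operatorname{dist}(q_i,h_j\mathbb Z)\ge h_j/10$, take $v_i=0$. Otherwise take $v_i=\kappa$. Then $sv_i\in[h_j/5,2h_j/5]$, so $q_i+sv_i\in h_j\mathbb Z+[h_j/10,h_j/2]$.

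Define
$$
E_j:=\{b\in\mathbb R^m:\operatorname{dist}(b_i,h_j\mathbb Z)\ge h_j/20\text{ for all }i\in I_j\}.
$$
This set fills a fraction $0.9^k$ of each cube of the lattice $h_j\mathbb Z^m$. The cubes that meet the unit ball lie in the ball of radius $1+h_j\sqrt m\le1+1/m$. Hence
$$
\Pr\Big[b\in\bigcup_{j\le J}E_j\Big]\le J\,e\,0.9^k\le e/30<0.1 .\tag{8}
$$

**Step 2: a smooth penalty for leaving $\Gamma$.** Write $W:=W_{5,\infty}$ and $\xi=(\xi^1,\dots,\xi^{2m})\in([0,1]^5)^{2m}$. Define $\pi(\xi)=(q(\xi),v(\xi))$ by
$$q_i:=2W(\xi^i)-1,\qquad v_i:=\kappa W(\xi^{m+i}).$$
Let $K$ be the compact set of those $\xi$ for which $\pi(\xi)\in\Gamma$ and the derivative of $\pi$ vanishes. By Lemma 10, $\pi(K)=\Gamma$.

Taylor's theorem in each block gives $\|\pi(\xi)-\pi(\xi')\|\le C_0\|\xi-\xi'\|^2$ for all $\xi'\in K$, with $C_0$ absolute. Let $D$ be the function of Lemma 11 for $K$. Then
$$
\operatorname{dist}(\pi(\xi),\Gamma)\le C_0D(\xi),\qquad D=0\text{ on }K.\tag{9}
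$$

**Step 3: the instances.** Let $x=(\xi,\tau,u)\in[0,1]^{10m}\times[0,1]\times[0,1]^{d'}$, and let $Y$ be the unit ball of $\mathbb R^m$. With $q=q(\xi)$ and $v=v(\xi)$, instance $l$ is
$$
f(x,y)=\|y-v\|^2,\qquad g(x,y)=\langle q,y\rangle-\frac\tau2\|y\|^2-\frac{\Lambda_l(x)}2\|y-v\|^2,
$$
where
$$\Lambda_l(x):=\frac{C_0}rD(\xi)+\eta-\vartheta_l(u).$$
By Lemmas 10 and 11, the constant $L$ is polynomial in $n$. Put $s:=t-\tau$, so that $s\le1$. Then
$$
\nabla_yg_a=(q+sv-b)+(s-\Lambda_l)(y-v),\qquad\nabla^2_{yy}g_a=(s-\Lambda_l)I.\tag{10}
$$

**Step 4: each instance $l\ge1$ has value zero.** By Steps 1 and 2, some $\xi\in K$ has $q(\xi)=b$. Take this $\xi$, together with $\tau=t$ and $u=u_l$. Then $\Lambda_l=0$ and $g_a(x,\cdot)\equiv0$. So $y=v$ is an exact response, and $V(a)=0$.

**Step 5: instance $0$ has value at least $r^2$ when $b\notin\bigcup_jE_j$.** Suppose that $(x,y)$ is feasible and $\|y-v\|\le r$. Then $\|y\|\le\kappa\sqrt m+r<1$, so $y$ is an interior minimizer. By (10),
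$$
s\ge\Lambda_0(x)\ge\eta,\qquad\|b-q-sv\|=(s-\Lambda_0)\|y-v\|\le rs .
$$
By (9), some $(q',v')\in\Gamma$ is within distance $r\Lambda_0\le rs$ of $(q,v)$. Since $s\in[2^{-J},1]$, we may choose $j\le J$ with $s\in[2^{-j},2^{1-j}]$. Then
$$
\|b-q'-sv'\|\le3rs\le6r\,2^{-j}=h_j/20 .
$$
Together with (7), this gives $b\in E_j$, a contradiction.

**Step 6: conclusion.** After normalization, take $\sigma=1/(Ln)$ and $\varepsilon=r^2/(3Ln)$. Both are at least $n^{-C}$ for an absolute constant $C$. By (8) and Steps 4 and 5, with probability at least $0.9$ the value of instance $0$ exceeds that of every other instance by at least $3\varepsilon$. Lemma 9 gives the lower bound
$$\tfrac15\big\lfloor2^{J/2}/3\big\rfloor^{d'}=2^{\Omega(n^2/\log n)} .$$

For the last claim, use the $\xi$ and $\tau$ of Step 4 in instance $0$. Then $g_a(x,y)=-\frac\eta2\|y-v\|^2$. The response $y=v$ has $f=0$ and gap at most $2\eta=2^{1-J}$, and normalization only decreases this gap. So the relaxed value is zero for every $\alpha\ge2^{1-J}$, while $V(a)\ge3\varepsilon$ with probability at least $0.9$. ∎

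### B.4 Proposition 8: Both random terms are needed

Let $x=(z,u)\in[0,1]^2$, $Y=[-1,1]$ and $\Lambda_l(u):=\eta-\vartheta_l(u)$.

Suppose first that $t=0$ and $|b|\le1$. Take $g=(2z-1)y-\Lambda_l(u)y^2$ and $f=y^2$. In instance $0$ the lower level is strictly concave, so the value is $1$. In instance $l\ge1$, the choice $2z-1=b$ and $u=u_l$ makes $g_a(x,\cdot)$ vanish, so the value is $0$.

Suppose next that $b=0$ and $t\in[0,1]$. Take $g=-y^2+\Lambda_l(u)y$ and $f=-y$. In instance $0$ the only response is $y=-1$, so the value is $1$. In instance $l\ge1$, the point $y=1$ is a response at $u=u_l$, so the value is $-1$.

In both cases $L$ is absolute, while $M\to\infty$ as $\eta\downarrow0$. Lemma 9 completes the proof. ∎
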